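\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Selgrade's theorem without compact operators, with an application to bilinear delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: }All chain recurrent components on the projective bundle are determined for linear semiflows on Banach bundles over a compact chain transitive base flow. The operators are assumed to be injective, to have dense range, and to depend norm continuously on the base point. No compactness or quasi-compactness of the operators is required. The chain relation is governed by the quasi-hyperbolic scalar rescalings of the semiflow, and every component has closed linear fibers. For such control semiflows on Hilbert spaces, if the spectrum of the generator for one constant control contains no vertical line, the components are linearly ordered and are cut out by exponentially separated splittings of arbitrary dimension and codimension. This applies to bilinear retarded and neutral delay systems with invertible coefficient at the largest delay. Examples show that linearity can fail without dense range, and that the linear order and the splittings can fail even for invertible operators.

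\section{Introduction\label{S1}}

This paper describes chain recurrence on the projective bundle $\PP\V=B\times\PP Y$ for linear semiflows
\begin{equation}
\Phi_t(b,y)=(\theta_tb,\phi(t,b)y),\quad t\geq0,\ (b,y)\in\V=B\times Y. \label{semiflow}
\end{equation}
Here $Y$ is a real Banach space and $\theta$ is a chain transitive flow on a compact metric space $B$. The guiding example is the control semiflow of a bilinear delay system
\begin{equation}
\frac{d}{dt}\Big[x(t)-\sum_{i=1}^{\nu}D_ix(t-h_i)\Big]=\sum_{i=0}^{\nu}A_i(u(t))x(t-h_i),\quad u\in\U, \label{delay}
\end{equation}
with $0=h_0<h_1<\cdots<h_\nu=h$, matrices $D_i\in\R^{n\times n}$, and affine maps $A_i:\R^m\to\R^{n\times n}$. In this case $\theta$ is the shift on
\[
\U=\{u\in L^\infty(\R,\R^m)\mid u(t)\in\Omega\text{ a.e.}\},
\]
where $\Omega\subset\R^m$ is nonvoid, compact, and convex.

For $\dim Y<\infty$, the theorem of Selgrade \cite{Sel75} says that the chain recurrent components of the projective flow are projectivized subbundles, that they are linearly ordered, and that they give the finest decomposition into exponentially separated subbundles; cf. also Salamon and Zehnder \cite{SalZ88}. It underlies the theory of chain control sets for bilinear systems in Colonius and Kliemann \cite{ColK00} and for affine systems in Colonius and Santana \cite{ColS}.

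The closest earlier result in infinite dimensions is due to Blumenthal and Latushkin \cite{BluL19}, who build on Blumenthal and Morris \cite{BluM19}. They identify the asymptotically compact attractors in $\PP\V$ with the exponentially separated splittings $\V=\V_i^+\oplus\V_i^-$ having $\dim\V_i^+<\infty$. Their sequence of attractors may be empty, it may miss chain recurrent points \cite[Example 1.5]{BluL19}, and they explicitly leave aside chain recurrence in $\PP\V_i^-$. Colonius \cite{Col24} constructs control semiflows for linear retarded systems and applies this result to their linear lifts. Accordingly, the sets obtained in \cite[Theorem 6.1]{Col24} are shown to be maximal chain transitive for restrictions to finite dimensional subbundles. This leads to the question treated here: what are the chain recurrent components on the whole projective bundle? For chain recurrence of a linear operator on $Y$ itself, which is a different problem, see Antunes, Mantovani, and Var\~ao \cite{AntMV22}.

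Our results use the hypotheses of \cite{BluL19}, without separability of $Y$, and the additional hypothesis that the operators $\phi(t,b)$ have dense range. Call a continuous function $g:B\to\R$ separating if the rescaled cocycle $\exp(-\int_0^tg(\theta_sb)ds)\phi(t,b)$ is quasi-hyperbolic (Definition \ref{Def_sep}). Let $\V_g^-$ and $\V_g^+$ consist of the vectors whose rescaled solutions are bounded in forward and in backward time, respectively. Theorem \ref{Thm_chain} shows that there are $(\varepsilon,\tau)$-chains from $p$ to $q$ for all $\varepsilon,\tau>0$ if and only if
\[
p\in\PP\V_g^-\quad\text{or}\quad q\in\PP\V_g^+\qquad\text{for every separating function }g.
\]
By Theorem \ref{Thm_components}, every chain recurrent component therefore has closed linear fibers, and any two components are exponentially separated. For a semigroup $T(\cdot)$ of injective operators with dense range, Theorem \ref{Thm_semigroup} gives a spectral description. In particular, $\PP Y$ is chain transitive if and only if the moduli of the approximate eigenvalues of $T(1)$ form an interval. There may be uncountably many components.

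Theorem \ref{Thm_Selgrade} concerns control semiflows which, in addition, satisfy a spectral condition for one constant control. On a Hilbert space it suffices that the generator has compact resolvent. Then the components are linearly ordered and are cut out by the exponentially separated splittings. If there are finitely many splittings, the components form a Whitney sum decomposition of $\V$. Theorem \ref{Thm_delay} applies this to (\ref{delay}), in a Sobolev state space, when the coefficient at the largest delay is invertible. For such retarded systems, Theorem \ref{Thm_finite} shows that the decomposition is finite as soon as the control changes a ratio of moduli of eigenvalues of $A_\nu(u)$. This can happen for arbitrarily small control ranges, and it contrasts with the infinite sequence of bundles for uncontrolled coefficients in \cite[Theorem 3.3]{Col24}.

The restrictions cannot be omitted. Without dense range a component need not be linear. Even for invertible operators on a Hilbert space, the chain recurrent set may be void, and every finite partially ordered set occurs among the components of some flow.

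The main step is Theorem \ref{Thm_adapted}, which produces a separating function from a trapping region without a splitting or a dimension count. Several ingredients have classical antecedents. Trapping regions come from Conley \cite{Con78}, and from Hurley \cite{Hur91} in noncompact spaces. The accumulation of small shears in Lemma \ref{Lem_domination} adapts a standard argument for dominated splittings going back to Ma\~n\'e \cite{Man82}. Scalar functions which separate the bundles of a given dominated splitting appear in Gourmelon \cite{Gou07}. Quasi-hyperbolic operators and semigroups were introduced by Batty and Tomilov \cite{BatT10}; for invertible operators see Hedlund \cite{Hed71}. The use of a difference operator on bounded sequences to detect a dichotomy follows Henry \cite[Section 7.6]{Hen81}.

Section \ref{S2} states the hypotheses and introduces separating functions, and Section \ref{S3} relates them to trapping regions. Section \ref{S4} determines the chain recurrent components. Sections \ref{S5} and \ref{S6} treat semigroups and control semiflows, Section \ref{S7} deals with delay systems, and Section \ref{S8} contains the counterexamples.\medskip

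\textbf{Notation}: Let $\psi$ be a semiflow on a metric space. An $(\varepsilon,\tau)$-chain from $p$ to $q$ consists of points $p_0=p,\ldots,p_k=q$, $k\geq1$, and times $\tau_j\geq\tau$ with $d(\psi_{\tau_j}p_j,p_{j+1})<\varepsilon$. We write $p\rightsquigarrow q$ if such chains exist for all $\varepsilon,\tau>0$. A set is chain transitive if $p\rightsquigarrow q$ for all its points $p,q$; as in \cite{Col24}, the chains may leave the set. The chain recurrent set is $\mathcal R=\{p\mid p\rightsquigarrow p\}$. The chain recurrent components are the maximal nonvoid chain transitive sets, and they are partially ordered by $\rightsquigarrow$. The spectrum $\sigma$ and the approximate point spectrum $\sigma_{ap}$ refer to complexifications. Recall that $\partial\sigma\subset\sigma_{ap}$.

\section{Quasi-hyperbolic semiflows on Banach bundles\label{S2}}

This section fixes the setting and collects elementary properties of separating functions.

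Throughout, $\theta$ is a continuous chain transitive flow on a compact metric space $B$. In particular, $B$ is connected. Let $Y\neq\{0\}$ be a real Banach space. Unless the contrary is stated, the semiflow (\ref{semiflow}) satisfies the following hypotheses.

(H1) $\phi(0,b)=I$ and $\phi(t+s,b)=\phi(t,\theta_sb)\phi(s,b)$ for $s,t\geq0$.

(H2) Every $\phi(t,b)$ is a bounded injective linear operator on $Y$.

(H3) For fixed $t$, the map $b\mapsto\phi(t,b)$ is norm continuous.

(H4) The map $(t,b)\mapsto\phi(t,b)$ is strongly continuous.

(H5) Every $\phi(t,b)$ has dense range.

By the uniform boundedness principle, $\|\phi(t,b)\|$ is bounded for $b\in B$ and $t$ in compact intervals. We refer to this as local boundedness. It follows that $\Phi$ and the induced semiflow $\PP\Phi$ on $\PP\V$ are continuous. The metric $d$ on $\PP\V$ is the maximum of the metric of $B$ and of
\begin{equation}
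d_\PP(\PP v,\PP w):=\min_\pm\Big\|\frac{v}{\|v\|}\pm\frac{w}{\|w\|}\Big\|\leq\frac{2\|v-w\|}{\|v\|}. \label{metric}
\end{equation}
For $\mathcal E\subset\V$, the fiber over $b$ is $\mathcal E(b)\subset Y$, and $\PP\mathcal E$ is the image of the nonzero vectors of $\mathcal E$ in $\PP\V$.

For a continuous function $g:B\to\R$ put
\[
\phi^g(t,b):=\exp\Big(-\int_0^tg(\theta_sb)\,ds\Big)\phi(t,b).
\]
This cocycle satisfies (H1)--(H5) and induces the same projective semiflow. When $g$ and $b$ are understood, we write $y_t=\phi^g(t,b)y$ for $t\geq0$, and $y_{-t}$ for the unique preimage of $y$ under $\phi^g(t,\theta_{-t}b)$, if it exists.

\begin{definition}\label{Def_sep}
A continuous function $g$ is separating if $\phi^g$ is quasi-hyperbolic, i.e., if there are $K\geq1$ and $\gamma>0$ such that for all $(b,y)\in\V$
\begin{equation}
\|y_s\|\leq K\max\{e^{-\gamma s}\|y\|,\ e^{-\gamma(t-s)}\|y_t\|\}\quad\text{for }0\leq s\leq t. \label{QH}
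\end{equation}
The set of separating functions is denoted by $G$. For $g\in G$ let
\begin{align*}
\V_g^-&:=\{(b,y)\in\V\mid y_t\text{ is bounded for }t\geq0\},\\
\V_g^+&:=\{(b,y)\in\V\mid y_{-t}\text{ exists and is bounded for }t\geq0\}.
\end{align*}
\end{definition}

All sufficiently large constants belong to $G$. Quasi-hyperbolicity can be tested with a single time step.

\begin{lemma}\label{Lem_step}
A continuous function $g$ is separating if and only if there is $S>0$ with
\begin{equation}
\|y_S\|\leq\tfrac12\max\{\|y\|,\|y_{2S}\|\}\quad\text{for all }(b,y)\in\V. \label{step}
\end{equation}
In this case (\ref{step}) holds with $\frac14$ in place of $\frac12$ for all large $S$.
\end{lemma}

\begin{proof}
Necessity and the last assertion follow from (\ref{QH}). Assume (\ref{step}), let $y\neq0$, write $t=t_0+kS$ with $t_0\in[0,S)$, and put $a_j=\|y_{t_0+jS}\|>0$. For $0<j<k$ one has $a_{j+1}\geq2a_j$ or $a_{j-1}\geq2a_j$. By (\ref{step}), the first inequality propagates to larger indices and the second one to smaller indices. Hence $a_j\leq\max\{2^{-j}a_0,2^{j-k}a_k\}$ for $0\leq j\leq k$. Local boundedness now gives (\ref{QH}) with $\gamma=S^{-1}\log2$.
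\end{proof}

Part (iii) of the next lemma will replace asymptotic compactness.

\begin{lemma}\label{Lem_basic}
Let $g\in G$. Then $\V_g^+$ and $\V_g^-$ are closed and forward invariant, they have linear fibers, and the following holds.

(i) For $v\in\V_g^+(b)$, $w\in\V_g^-(b)$, and $t\geq0$,
\begin{equation}
\|w_t\|\leq Ke^{-\gamma t}\|w\|,\quad\|v_{-t}\|\leq Ke^{-\gamma t}\|v\|,\quad\|v\|\leq Ke^{-\gamma t}\|v_t\|. \label{decay}
\end{equation}

(ii) There is $c>0$ with $\|v\|\leq c\|v+w\|$ for all $b,v,w$ as in (i). In particular, $\V_g^+(b)\cap\V_g^-(b)=\{0\}$.

(iii) Let $(b_k,y^k)\to(b,y)$ and $t_k\to\infty$. If the vectors $y^k_{-t}$, $0\leq t\leq t_k$, exist and are bounded by a constant $R$ independent of $k$, then $(b,y)\in\V_g^+$.
\end{lemma}

\begin{proof}
Linearity and forward invariance are clear.

(i) Apply (\ref{QH}) on $[0,S]$ and on $[-S,0]$, respectively, and let $S\to\infty$. The third inequality is the second one for $(\theta_tb,v_t)$.

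(ii) Choose $S$ with $Ke^{-\gamma S}\leq\frac14$, and let $M$ be a bound for $\|\phi^g(S,b)\|$. Then
\[
M\|v+w\|\geq4\|v\|-\tfrac14\|w\|\geq3\|v\|-\|v+w\|.
\]

(iii) Fix $S>0$. For large $k$ consider the following solutions over the orbit of $b$:
\[
z^k(t):=\phi^g(t+S,\theta_{-S}b)\,y^k_{-S},\quad t\in[-S,0].
\]
By (H3), $z^k(t)-y^k_t\to0$ for every fixed $t$. In particular, $z^k(0)\to y$. An application of (\ref{QH}) to $z^k-z^l$ yields
\[
\limsup_{k,l\to\infty}\|y^k_{-s}-y^l_{-s}\|\leq2RKe^{-\gamma(S-s)}\quad\text{for }0\leq s\leq S.
\]
Since $S$ is arbitrary, $(y^k_{-s})_k$ is a Cauchy sequence for every $s\geq0$. Its limit has norm at most $R$ and is mapped to $y$ by $\phi^g(s,\theta_{-s}b)$. Thus $(b,y)\in\V_g^+$.

Finally, $\V_g^-$ is closed by (i) and continuity, and $\V_g^+$ is closed by (i) and (iii).
\end{proof}

\section{Trapping regions\label{S3}}

In this section we show that the attractor--repeller pairs of nontrivial trapping regions in $\PP\V$ have the form $(\PP\V_g^+,\PP\V_g^-)$.

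For $W\subset\PP\V$ and $\eta>0$ let $W_\eta:=\{p\mid d(p,q)\geq\eta\text{ for all }q\notin W\}\subset W$. We abbreviate $p_t=\PP\Phi_t(p)$.

\begin{definition}\label{Def_trap}
A closed set $W\subset\PP\V$ is a trapping region if there are $\varepsilon\in(0,1]$ and $\tau>0$ with $\PP\Phi_t(W)\subset W_\varepsilon$ for all $t\geq\tau$. It is nontrivial if $W\neq\varnothing,\PP\V$. Its attractor and its repeller are
\[
\omega(W):=\bigcap_{s>0}\overline{\bigcup_{t\geq s}\PP\Phi_t(W)}\quad\text{and}\quad W^*:=\{p\mid p_t\notin W\text{ for all }t\geq0\}.
\]
A continuous function $g$ is adapted to $W$ if there are $K,\gamma,\tau>0$ such that for all $p=(b,\PP y)$
\begin{align}
p\in W\quad&\text{implies}\quad\|y_s\|\leq Ke^{-\gamma(t-s)}\|y_t\|\text{ for }\tau\leq s\leq t, \label{A1}\\
t\geq0,\ p_t\notin W\quad&\text{implies}\quad\|y_t\|\leq Ke^{-\gamma t}\|y\|. \label{A2}
\end{align}
\end{definition}

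By \cite[Lemma 2.6]{BluL19}, an asymptotically compact attractor is the attractor of a trapping region, namely of a small closed neighborhood. In general, $\omega(W)$ may be noncompact or void.

\begin{lemma}\label{Lem_adapted}
(i) If $g$ is adapted to a trapping region $W$, then $g\in G$, $\omega(W)=\PP\V_g^+$, and $W^*=\PP\V_g^-$.

(ii) Every $g\in G$ is adapted to a (possibly trivial) trapping region.
\end{lemma}

\begin{proof}
(i) Let $0\leq s\leq t$. If $s\geq\tau$ and $p_{s-\tau}\in W$, then (\ref{A1}) for the point $p_{s-\tau}$ bounds $\|y_s\|$ by the second term in (\ref{QH}). Otherwise, (\ref{A2}) and local boundedness bound $\|y_s\|$ by the first term, with a larger $K$. Thus $g\in G$.

If $p\in W^*$, then $y_t\to0$ by (\ref{A2}). If $p\notin W^*$, then $\|y_t\|\to\infty$ by (\ref{A1}). Hence $W^*=\PP\V_g^-$. For $p\in\PP\V_g^+\setminus W$, estimate (\ref{A2}) would give $\|y\|\leq Ke^{-\gamma t}\|y_{-t}\|\to0$. Therefore the invariant set $\PP\V_g^+$ lies in $W$, and hence in $\omega(W)$. Conversely, a point $(b,\PP y)\in\omega(W)$ with $\|y\|=1$ is a limit of points $(b_k,\PP y^k)\in\PP\Phi_{t_k}(W)$ with $t_k\to\infty$, $\|y^k\|=1$, and $y^k\to y$. By (\ref{A1}), $\|y^k_{-t}\|\leq K$ for $0\leq t\leq t_k-\tau$. Lemma \ref{Lem_basic}(iii) shows that $(b,y)\in\V_g^+$.

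(ii) Choose $S$ with $Ke^{-\gamma S}\leq\frac14$. By (H3), the function $F(b,\PP y):=\|y_S\|/\|y\|$ is uniformly continuous on $\PP\V$. Put $W:=\{F\geq2\}$.

If $p_t\notin W$, then $\|y_{t+S}\|<2\|y_t\|$. In (\ref{QH}) on $[0,t+S]$, evaluated at time $t$, the second term is then smaller than $\|y_t\|$. This proves (\ref{A2}).

Let $p\in W$ and $s\geq2S$. By (\ref{QH}), $2\|y\|\leq\|y_S\|\leq\frac14\max\{\|y\|,\|y_s\|\}$, and so $\|y_s\|\geq\|y\|$. Hence the first term in (\ref{QH}) is smaller than $\|y_s\|$, and (\ref{A1}) follows with $\tau=2S$. For $t=s+S$ it gives $F(p_s)\geq4$. By uniform continuity of $F$, the set $W$ is a trapping region.
\end{proof}

For the next two lemmas, let $W$ be a nontrivial trapping region with constants $\varepsilon$ and $\tau$. The first one uses chain transitivity of the base and (H5).

\begin{lemma}\label{Lem_fibers}
For all $b\in B$ and $t\geq0$ there are $v,w\neq0$ with $(b,\PP v)\in W_\varepsilon$ and $\PP\Phi_t(b,\PP w)\notin W$.
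\end{lemma}

\begin{proof}
For $b,b'\in B$ take an $(\varepsilon,\tau)$-chain $b_0=b,\ldots,b_k=b'$ with times $\tau_j$. The operator $L=\phi(\tau_{k-1},b_{k-1})\cdots\phi(\tau_0,b_0)$ is injective and has dense range, and $(b,\PP y)\in W$ implies $(b',\PP Ly)\in W$. Thus $W$ meets every fiber, and so does $W_\varepsilon\supset\PP\Phi_\tau(W)$. If the closed set $W$ contained a whole fiber, it would contain all fibers. Hence its complement meets the fiber over $\theta_tb$ in a nonvoid open set, and (H5) provides $w$.
\end{proof}

\begin{lemma}\label{Lem_domination}
Let $0<\eta\leq\varepsilon$ and $k\geq1$. If $v,w$ are unit vectors with $(b,\PP v)\in W_\eta$ and $\PP\Phi_{k\tau}(b,\PP w)\notin W$, then
\[
\|\phi(k\tau,b)w\|\leq16\eta^{-2}(1+\eta^2/8)^{-k}\,\|\phi(k\tau,b)v\|.
\]
\end{lemma}

\begin{proof}
For $0\leq j\leq k$ put $b_j=\theta_{j\tau}b$, $v^j=\phi(j\tau,b)v$, and $w^j=\phi(j\tau,b)w$. The trapping property gives $(b_j,\PP v^j)\in W_\eta$ and $(b_j,\PP w^j)\notin W$. Hence $d_\PP(\PP v^j,\PP w^j)\geq\eta$, and (\ref{metric}) implies
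\begin{equation}
\|v^j+cw^j\|\geq\tfrac\eta2\,c\,\|w^j\|\quad\text{for }c>0. \label{angle}
\end{equation}
Let $c_j=\frac\eta4(1+\eta^2/8)^j$ and $z^j=v^j+c_jw^j$. We claim that $(b_j,\PP z^j)\in W_{\eta/2}$ for all $j$. For $j=0$ this holds since $d_\PP(\PP v,\PP z^0)\leq2c_0=\eta/2$. If it holds for some $j<k$, the image $z=v^{j+1}+c_jw^{j+1}$ of $z^j$ satisfies $(b_{j+1},\PP z)\in W_\varepsilon$. By (\ref{metric}) and (\ref{angle}),
\[
d_\PP(\PP z,\PP z^{j+1})\leq\frac{2(\eta^2/8)\,c_j\|w^{j+1}\|}{\|z\|}\leq\frac\eta2.
\]
This proves the claim. For $j=k$ it yields
\[
\frac\eta2\leq d_\PP(\PP w^k,\PP z^k)\leq\frac{2\|v^k\|}{c_k\|w^k\|},
\]
which is the assertion.
\end{proof}

The following theorem is the key result.

\begin{theorem}\label{Thm_adapted}
Assume (H1)--(H5). For every nontrivial trapping region $W$ there is an adapted function $g$. In particular, $g$ is separating, $\omega(W)=\PP\V_g^+$, and $W^*=\PP\V_g^-$.
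\end{theorem}

\begin{proof}
By Lemma \ref{Lem_domination} with $\eta=\varepsilon/4$, there is $S>0$ such that unit vectors $v,w$ satisfy
\begin{equation}
\|\phi(S,b)w\|\leq\tfrac1{16}\|\phi(S,b)v\|\quad\text{if }(b,\PP v)\in W_{\varepsilon/4},\ \PP\Phi_S(b,\PP w)\notin W. \label{dom}
\end{equation}

\textbf{Step 1:} There is a continuous function $r:B\to(0,\infty)$ such that for unit vectors $v,w$
\begin{equation}
\begin{aligned}
\|\phi(S,b)v\|&\geq2r(b)&&\text{if }(b,\PP v)\in W_\varepsilon,\\
\|\phi(S,b)w\|&\leq r(b)/2&&\text{if }\PP\Phi_S(b,\PP w)\notin W.
\end{aligned}\label{sandwich}
\end{equation}

These conditions are convex in $r(b)$. By a partition of unity, it suffices to find for every $b_0\in B$ a positive constant which satisfies them near $b_0$. Define
\[
\alpha:=\inf\{\|\phi(S,b_0)v\|\mid\|v\|=1,\ (b_0,\PP v)\in W_{\varepsilon/2}\}.
\]
Lemma \ref{Lem_fibers}, estimate (\ref{dom}), and injectivity show that $0<\alpha<\infty$. Pick a unit vector $v^0$ with $(b_0,\PP v^0)\in W_{\varepsilon/2}$ and $\|\phi(S,b_0)v^0\|<3\alpha/2$. Consider the neighborhood of $b_0$ given by
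\[
d(b,b_0)<\varepsilon/4,\quad\|\phi(S,b)-\phi(S,b_0)\|<\alpha/2.
\]
Here $(b,\PP v)\in W_\varepsilon$ implies $(b_0,\PP v)\in W_{\varepsilon/2}$, and hence $\|\phi(S,b)v\|\geq\alpha/2$. Furthermore, $(b,\PP v^0)\in W_{\varepsilon/4}$ and $\|\phi(S,b)v^0\|\leq2\alpha$. Thus (\ref{dom}) gives $\|\phi(S,b)w\|\leq\alpha/8$ if $\PP\Phi_S(b,\PP w)\notin W$. So the constant $\alpha/4$ has the required properties.

\textbf{Step 2:} The function $g:=S^{-1}\log r$ is adapted to $W$.

Let $\gamma=S^{-1}\log2$. For $p=(b,\PP y)$ consider the continuously differentiable function
\[
\ell(t):=\frac1S\int_t^{t+S}\log\|\phi(s,b)y\|\,ds-\int_0^tg(\theta_sb)\,ds,\quad t\geq0,
\]
with derivative
\[
\ell'(t)=\frac1S\log\frac{\|\phi(t+S,b)y\|}{r(\theta_tb)\|\phi(t,b)y\|}.
\]
By (\ref{sandwich}), $\ell'(t)\geq\gamma$ if $p_t\in W_\varepsilon$, and $\ell'(t)\leq-\gamma$ if $p_{t+S}\notin W$. Local boundedness gives a constant $c$, independent of $b,y,t$, with
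\[
\log\|y_{t+S}\|-c\leq\ell(t)\leq\log\|y_t\|+c.
\]

Let $p\in W$ and $\tau\leq s\leq t$. Then $\ell'\geq\gamma$ on $[s,t]$, and hence
\[
\log\|y_t\|\geq\log\|y_{s+S}\|+\gamma(t-s)-2c.
\]
Since $p_s\in W_\varepsilon$, we also have $\|y_{s+S}\|\geq2(\min r)e^{-S\max|g|}\|y_s\|$. This proves (\ref{A1}).

Now let $p_t\notin W$. For $t\leq S+\tau$, estimate (\ref{A2}) follows from local boundedness. Otherwise, note that $p_s\notin W$ for $0\leq s\leq t-\tau$. Thus $\ell'\leq-\gamma$ on $[0,t-\tau-S]$, and
\[
\log\|y_{t-\tau}\|\leq\ell(t-\tau-S)+c\leq\log\|y\|-\gamma(t-\tau-S)+2c.
\]
Together with local boundedness this proves (\ref{A2}). The remaining assertions follow from Lemma \ref{Lem_adapted}(i).
\end{proof}

\section{The chain recurrent components\label{S4}}

This section determines the chain relation on $\PP\V$ and deduces linearity of the components.

\begin{theorem}\label{Thm_chain}
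Let $\Phi$ satisfy (H1)--(H5) over a compact chain transitive base flow, and let $p,q\in\PP\V$. Then $p\rightsquigarrow q$ if and only if, for every $g\in G$, one has $p\in\PP\V_g^-$ or $q\in\PP\V_g^+$.
\end{theorem}

\begin{proof}
Let $p\rightsquigarrow q$ and $p\notin\PP\V_g^-$. By Lemma \ref{Lem_adapted}, $g$ is adapted to a trapping region $W$ with constants $\varepsilon,\tau$, and $p_{t_0}\in W$ for some $t_0\geq0$. Consider an $(\varepsilon',\tau')$-chain from $p$ to $q$ with $\varepsilon'\leq\varepsilon$ and $\tau'\geq\tau+t_0$. By induction, all its points after the initial one lie in $W$. Hence $q$ has distance less than $\varepsilon'$ from $\bigcup_{t\geq\tau'-t_0}\PP\Phi_t(W)$. It follows that $q\in\omega(W)=\PP\V_g^+$.

Conversely, suppose that there is no $(\varepsilon,\tau)$-chain from $p$ to $q$, where we may take $\varepsilon\leq1$. Let $E$ be the set of final points of $(\varepsilon,\tau)$-chains starting in $p$, and put
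\[
Z:=\bigcup_{t\geq\tau}\PP\Phi_t(E\cup\{p\}),\qquad W:=\{p'\mid d(p',Z)\leq\varepsilon/2\}.
\]
Then $W$ is closed and $W\subset E$. Hence $\PP\Phi_t(W)\subset Z\subset W_{\varepsilon/2}$ for $t\geq\tau$. Thus $W$ is a trapping region with $p_\tau\in W$ and $q\notin W$. Theorem \ref{Thm_adapted} gives $g\in G$ with $p\notin W^*=\PP\V_g^-$ and $q\notin\omega(W)=\PP\V_g^+$.
\end{proof}

For a map $\kappa:G\to\{-,+\}$ define
\[
\V_\kappa:=\bigcap_{g\in G}\V_g^{\kappa(g)}.
\]
By Lemma \ref{Lem_basic}, this is a closed forward invariant set whose fibers are closed linear subspaces. The fibers need not vary continuously.

\begin{theorem}\label{Thm_components}
Under the assumptions of Theorem \ref{Thm_chain} the following holds.

(i) The chain recurrent set of $\PP\Phi$ is $\mathcal R=\bigcap_{g\in G}(\PP\V_g^+\cup\PP\V_g^-)$. The chain recurrent components are exactly the nonvoid sets $\PP\V_\kappa$. In particular, they have closed linear fibers.

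(ii) For two different components there are $K,\gamma>0$ and a labeling $\PP\V_\kappa,\PP\V_{\kappa'}$ such that
\begin{equation}
\|\phi(t,b)w\|\leq Ke^{-\gamma t}\|\phi(t,b)v\|,\quad t\geq0, \label{separation}
\end{equation}
for all $b\in B$ and all unit vectors $v\in\V_\kappa(b)$, $w\in\V_{\kappa'}(b)$. For every $b$, the sum of the subspaces $\V_\kappa(b)$ is algebraically direct.

(iii) Two components are comparable with respect to $\rightsquigarrow$ if the closures of their projections to $B$ intersect. In particular, the components are linearly ordered if $\theta$ has only one minimal set.
\end{theorem}

\begin{proof}
(i) The formula for $\mathcal R$ is Theorem \ref{Thm_chain} with $p=q$. Since $\PP\V_g^+$ and $\PP\V_g^-$ are disjoint, every $p\in\mathcal R$ lies in exactly one set $\PP\V_\kappa$. For $p\in\PP\V_\kappa$ and $q\in\PP\V_{\kappa'}$, Theorem \ref{Thm_chain} says that
\begin{equation}
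p\rightsquigarrow q\quad\text{if and only if}\quad\kappa(g)=+\text{ implies }\kappa'(g)=+\text{ for all }g\in G. \label{order}
\end{equation}
Hence $p\rightsquigarrow q\rightsquigarrow p$ if and only if $\kappa=\kappa'$.

(ii) Choose $g$ and the labeling such that $\kappa(g)=+$ and $\kappa'(g)=-$. Then (\ref{decay}) implies (\ref{separation}). Among finitely many nonzero vectors over $b$ from different components, one therefore grows exponentially faster than all the others. Hence their sum is not zero.

(iii) If the components are not comparable, (\ref{order}) yields $g,g'\in G$ with $\V_\kappa\subset\V_g^+\cap\V_{g'}^-$ and $\V_{\kappa'}\subset\V_g^-\cap\V_{g'}^+$. Take common constants $K,\gamma$ for $g$ and $g'$, and fix $t$ with $\gamma t>\log K$. By (\ref{decay}), the continuous function $b\mapsto\int_0^t(g'-g)(\theta_sb)\,ds$ is at least $2(\gamma t-\log K)$ where $\V_\kappa(b)\neq\{0\}$, and at most $-2(\gamma t-\log K)$ where $\V_{\kappa'}(b)\neq\{0\}$. So the closures of the projections are disjoint. Each of them is compact and forward invariant, and hence contains a minimal set.
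\end{proof}

\section{Semigroups\label{S5}}

In this section $B$ is a point, and the separating functions are described by spectral data.

Let $T(\cdot)$ be a strongly continuous semigroup on $Y$, and consider the compact set
\[
\Sigma:=\{\log|z|\mid z\in\sigma_{ap}(T(1))\}\subset[-\infty,\infty).
\]
We use the following result of Batty and Tomilov \cite{BatT10}: a bounded operator $L$ on a complex Banach space satisfies $2\|L^ky\|\leq\max\{\|y\|,\|L^{2k}y\|\}$ for some $k\in\mathbb N$ and all $y$ if and only if $\sigma_{ap}(L)$ does not meet the unit circle. Property (\ref{QH}) passes to the complexification with a different $K$. Together with Lemma \ref{Lem_step}, this gives
\begin{equation}
G=\R\setminus\Sigma. \label{GSigma}
\end{equation}
For $\lambda\in G$ we write $V_\lambda^\pm\subset Y$ for $\V_\lambda^\pm$.

\begin{theorem}\label{Thm_semigroup}
Let the operators $T(t)$ be injective with dense range.

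(i) The chain recurrent components of $\PP T(\cdot)$ are linearly ordered. They are the nonvoid sets $\PP V_J$, where $J$ is a connected component of $\Sigma$ and
\[
V_J:=\bigcap_{\lambda\in G,\ \lambda<J}V_\lambda^+\ \cap\bigcap_{\lambda\in G,\ \lambda>J}V_\lambda^-.
\]

(ii) The space $\PP Y$ is chain transitive if and only if $\Sigma$ is connected.
\end{theorem}

\begin{proof}
If $\lambda>\max\Sigma$, then $e^\lambda$ exceeds the spectral radius of $T(1)$, and $V_\lambda^-=Y$. If $\lambda<\min\Sigma$, then $T(1)$ is bounded below and has dense range. Thus it is invertible, its spectrum lies in $\{|z|>e^\lambda\}$, and $V_\lambda^+=Y$.

(i) By Theorem \ref{Thm_components}, the order is linear and every nonvoid $\PP V_J$ is a component. Conversely, let $\PP y\in\mathcal R$. Then $G$ is the disjoint union of the sets $G^\pm=\{\lambda\in G\mid y\in V_\lambda^\pm\}$. They are open by (\ref{decay}), and $G^+$ lies to the left of $G^-$, since $V_\lambda^-$ increases with $\lambda$. Moreover, $G^-\neq\varnothing$, and $G^+$ can be void only if $-\infty\in\Sigma$. Hence $J=[\sup G^+,\inf G^-]$ is a connected component of $\Sigma$, and $y\in V_J$.

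(ii) If $\Sigma$ is connected, the first paragraph shows that $V_\Sigma=Y$. If $\PP Y$ is chain transitive, then $V_\lambda^-=Y$ or $V_\lambda^+=Y$ for every $\lambda\in G$. By (\ref{decay}), $\Sigma$ then lies on one side of $\lambda$. By (\ref{GSigma}), $\Sigma$ is connected.
\end{proof}

\begin{example}\rm
There may be uncountably many components in a separable Hilbert space. We use the operator of Kalisch \cite{Kal72}. For $\psi\in C^1[0,1]$ define a bounded operator on $L^2(0,1)$ by
\[
(A_\psi f)(x)=\psi(x)f(x)-\int_0^x\psi'(s)f(s)\,ds.
\]
The indicator functions satisfy $A_\psi\chi_{[\lambda,1]}=\psi(\lambda)\chi_{[\lambda,1]}$. Let $\Gamma\subset[0,\frac12]$ be a Cantor set, let $Y$ be the closed span of $\chi_{[\lambda,1]}$, $\lambda\in\Gamma$, and let $A=A_{\mathrm{id}}|_Y$. For $z\notin\Gamma$, any complex valued $\psi$ with $\psi(\lambda)=(z-\lambda)^{-1}$ on $\Gamma$ yields the inverse of $z-A$. Thus $T(t)=e^{tA}$ has $\Sigma=\Gamma$, and $\chi_{[\lambda,1]}\in V_{\{\lambda\}}$ for every $\lambda\in\Gamma$.
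\end{example}

\section{The Selgrade decomposition for control semiflows\label{S6}}

This section relates separating functions to splittings. For control semiflows it then shows that a spectral condition at one constant control yields the remaining assertions of Selgrade's theorem.

\begin{definition}
A decomposition $\V=\mathcal E\oplus\mathcal F$ is an exponentially separated splitting if $\mathcal E(b)$ and $\mathcal F(b)$ are the range and the kernel of norm continuous projections $P(b)\neq0,I$ with $\phi(t,b)P(b)=P(\theta_tb)\phi(t,b)$, and if there are $K,\gamma>0$ such that (\ref{separation}) holds for all unit vectors $v\in\mathcal E(b)$, $w\in\mathcal F(b)$.

A function $g\in G$ splits if $\V_g^+(b)+\V_g^-(b)=Y$ for all $b$. Then $P_g(b)$ denotes the projection onto $\V_g^+(b)$ along $\V_g^-(b)$.
\end{definition}

No restriction is imposed on the dimensions of $\mathcal E$ and $\mathcal F$.

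\begin{proposition}\label{Prop_split}
(i) If $g$ splits, then $P_g$ is norm continuous. Either $P_g\equiv0$, or $P_g\equiv I$, or $\V_g^+\oplus\V_g^-$ is an exponentially separated splitting.

(ii) Every exponentially separated splitting has this form.

(iii) If $g$ and $g'$ split, then, possibly after interchanging them, $\V_g^+\subset\V_{g'}^+$ and $\V_g^-\supset\V_{g'}^-$. If $P_g(b)=P_{g'}(b)$ for one $b$, then $P_g=P_{g'}$.
\end{proposition}

\begin{proof}
(i) We may assume $g=0$. The projections $P=P_g$ commute with the cocycle, and by Lemma \ref{Lem_basic}(ii) the norms of $P(b)$ and $I-P(b)$ have a common bound $c$. For unit vectors $v\in\V_g^+(b)$, $w\in\V_g^-(b)$ and $b'\in B$, $t>0$, the estimates (\ref{decay}) give
\begin{align*}
\|P(b')w\|&\leq cKe^{-\gamma t}\|\phi(t,b')w\|\leq cKe^{-\gamma t}\big(K+\|\phi(t,b')-\phi(t,b)\|\big),\\
\|(I-P(b'))v\|&\leq cK^2e^{-2\gamma t}+cK\|\phi(t,\theta_{-t}b')-\phi(t,\theta_{-t}b)\|.
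\end{align*}
For the second line, compare $v$ with $\phi(t,\theta_{-t}b')v_{-t}$. Let first $b'\to b$ and then $t\to\infty$. Continuity follows from
\[
P(b')-P(b)=P(b')(I-P(b))-(I-P(b'))P(b).
\]
Nonzero projections have norm at least one, so the sets $\{P=0\}$ and $\{P=I\}$ are open and closed in the connected space $B$. Finally, (\ref{decay}) implies (\ref{separation}).

(ii) The function $F(b,\PP y)=(\|P(b)y\|-\|y-P(b)y\|)/\|y\|$ is uniformly continuous. Let $W=\{F\geq0\}$. By (\ref{separation}), the quotient $\|y-Py\|/\|Py\|$ is at most $Ke^{-\gamma t}$ on $\PP\Phi_t(W)$. Hence $W$ is a nontrivial trapping region with $\omega(W)\subset\PP\mathcal E$, and (\ref{separation}) also gives $W^*=\PP\mathcal F$. By (H5), the subspace $\phi(t,\theta_{-t}b)\mathcal E(\theta_{-t}b)=P(b)\phi(t,\theta_{-t}b)Y$ is dense in $\mathcal E(b)$. Thus $\omega(W)=\PP\mathcal E$, and Theorem \ref{Thm_adapted} applies.

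(iii) Write $P=P_g$ and $P'=P_{g'}$. If $y\in\ker P(b)$ and $z\notin\ker P(b)$, then $\|\phi(t,b)y\|/\|\phi(t,b)z\|\to0$, and the same holds for $P'$. Hence, for every $b$, one of the two kernels contains the other.

The set $B'$ of all $b$ with $\ker P'(b)\subset\ker P(b)$ is the zero set of $P(I-P')$. For $b\notin B'$ take $z\in\ker P'(b)\setminus\ker P(b)$. Since $\ker P(b)\subset\ker P'(b)$, the vector $P(b)z\neq0$ lies in $\ker P'(b)$ and is fixed by $P(b)(I-P'(b))$. So this operator has norm at least one. It follows that $B'$ is open and closed, and hence $B'=\varnothing$ or $B'=B$. After a possible interchange, $B'=B$, i.e., $P=PP'$.

Let $y(t)$ be an entire solution of $\Phi$ in $\V_g^+$. Then $P'(\theta_tb)y(t)$ is an entire solution in $\V_{g'}^+$, and $\|y(t)\|\leq c\|P'(\theta_tb)y(t)\|$. Therefore $\V_g^+\subset\V_{g'}^+$. If $P(b)=P'(b)$ for one $b$, the argument applies in both directions.
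\end{proof}

Now let $B=\U$ with a metric for the weak$^*$ topology, and let $\theta_tu=u(t+\cdot)$. This is a chain transitive flow on a compact space; cf. \cite{ColK00}. We call a semiflow (\ref{semiflow}) over this base a linear control semiflow. Identify $\bar u\in\Omega$ with the corresponding constant control. Then $T_{\bar u}(t):=\phi(t,\bar u)$ is a strongly continuous semigroup. Consider the following condition.

(S) There is $\bar u\in\Omega$ such that at least one of the following holds:

\quad(a) $\sigma(T_{\bar u}(1))\setminus\sigma_{ap}(T_{\bar u}(1))$ contains no circle with center $0$;

\quad(b) $Y$ is a Hilbert space, and the spectrum of the generator of $T_{\bar u}(\cdot)$ contains no vertical line.

\begin{theorem}\label{Thm_Selgrade}
Let $\Phi$ be a linear control semiflow satisfying (H1)--(H5) and (S). Then every separating function splits, and the following holds.

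(i) The exponentially separated splittings $\V=\V_i^+\oplus\V_i^-$ can be indexed by a linearly ordered set $\mathcal I$ such that $\V_i^+\subsetneq\V_j^+$ and $\V_i^-\supsetneq\V_j^-$ for $i<j$. The pairs $(\PP\V_i^+,\PP\V_i^-)$ are exactly the pairs $(\omega(W),W^*)$ of the trapping regions $W$ with nonvoid attractor and repeller.

(ii) The chain recurrent components of $\PP\Phi$ on $\U\times\PP Y$ are linearly ordered. They are the nonvoid sets
\[
\bigcap_{i\in\mathcal I'}\PP\V_i^-\ \cap\bigcap_{i\in\mathcal I\setminus\mathcal I'}\PP\V_i^+,
\]
where $\mathcal I'$ is an initial segment of $\mathcal I$, possibly $\varnothing$ or $\mathcal I$. In particular, $\PP\V$ is chain transitive if and only if there is no exponentially separated splitting.

(iii) If $\mathcal I=\{1,\ldots,N-1\}$ is finite, put $\V_0^-=\V_N^+=\V$ and $\V_i=\V_i^+\cap\V_{i-1}^-$. Then $\V=\V_1\oplus\cdots\oplus\V_N$ with norm continuous projections, and the chain recurrent components are $\PP\V_1,\ldots,\PP\V_N$.
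\end{theorem}

\begin{proof}
Let $g\in G$. Condition (S) is not affected by rescaling, so we may assume $g=0$. Fix an integer $S$ such that (\ref{step}) holds on $Y$ and on its complexification.

\textbf{Step 1:} For $T=T_{\bar u}$, the spectrum of $T(1)$ does not meet the unit circle.

By (\ref{GSigma}), the unit circle avoids $\sigma_{ap}(T(1))\supset\partial\sigma(T(1))$. Hence it lies in the resolvent set or in the spectrum, and (a) excludes the latter. Now assume (b), and let $A$ be the generator. There is $c>0$ with
\[
\|T(t)y-e^{\imath\beta t}y\|\leq c\|(A-\imath\beta)y\|\quad\text{for }y\in D(A),\ \beta\in\R,\ t\in[0,2S].
\]
Together with (\ref{step}) this gives $\|y\|\leq3c\|(A-\imath\beta)y\|$. So the imaginary axis avoids $\partial\sigma(A)$. By (b) it lies in the resolvent set, and the resolvent is bounded there by $3c$. On a Hilbert space this implies the claim, by the Gearhart--Pr\"uss theorem \cite{Pru84}.

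\textbf{Step 2:} For every $u\in\U$ the operator $L_u$ on $\ell^\infty(\mathbb Z,Y)$ given by
\[
(L_uz)_k:=z_k-\phi(S,\theta_{(k-1)S}u)z_{k-1}
\]
is invertible.

Let $f=L_uz$ and $M=\max_{v\in\U}\|\phi(S,v)\|$. Inequality (\ref{step}) for the vector $z_{k-1}$ reads
\[
\|z_k-f_k\|\leq\tfrac12\max\{\|z_{k-1}\|,\ \|z_{k+1}-f_{k+1}-\phi(S,\theta_{kS}u)f_k\|\}.
\]
Taking suprema we obtain
\begin{equation}
\|z\|_\infty\leq(M+3)\|L_uz\|_\infty\quad\text{for all }u\in\U. \label{apriori}
\end{equation}
By Step 1, $T(S)=T(1)^S$ is hyperbolic. If $Q$ is its spectral projection for the unit disc, then
\[
z_k=\sum_{j\geq0}T(S)^jQf_{k-j}-\sum_{j\geq1}\big(T(S)|_{\ker Q}\big)^{-j}(I-Q)f_{k+j}
\]
solves $L_{\bar u}z=f$. Hence $L_{\bar u}$ is invertible.

The map $H(s,v)=(1-s)\bar u+sv$ from $[0,1]\times\U$ to $\U$ is continuous and commutes with the shift. By (H3) and compactness, $\phi(S,H(s,v))$ is uniformly continuous in $(s,v)$. Consequently, $s\mapsto L_{H(s,u)}$ is a norm continuous path from $L_{\bar u}$ to $L_u$. By (\ref{apriori}) and the Neumann series, invertibility passes from one operator of this path to every operator at distance less than $(M+3)^{-1}$. Thus $L_u$ is invertible.

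\textbf{Step 3:} Given $(u,y)\in\V$, solve $L_uz=f$ with $f_0=y$ and $f_k=0$ for $k\neq0$. Then $z_0\in\V_g^-(u)$ and $y-z_0=-\phi(S,\theta_{-S}u)z_{-1}\in\V_g^+(u)$. Hence $g$ splits.

Assertion (i) now follows from Proposition \ref{Prop_split}, Lemma \ref{Lem_adapted}, and Theorem \ref{Thm_adapted}. For (ii) apply Theorem \ref{Thm_components}. Functions $g$ with $P_g\equiv0$ or $P_g\equiv I$ impose no restriction on the chain relation. The indices $i$ for which a given component lies in $\PP\V_i^-$ form an initial segment. Initial segments are linearly ordered by inclusion, so (\ref{order}) gives the linear order. For (iii), let $P_i$ be the projection onto $\V_i^+$ along $\V_i^-$, with $P_0=0$ and $P_N=I$. By (i), $P_i-P_{i-1}$ is a nonzero projection onto $\V_i$, and these projections annihilate each other and add up to $I$.
\end{proof}

Next we pass to the control system on $\PP Y$. A controlled $(\varepsilon,\tau)$-chain is defined like an $(\varepsilon,\tau)$-chain, with an arbitrary control $u_j\in\U$ on each piece. A nonvoid set in $\PP Y$ is chain controllable if each of its points can be joined to each of its points by such chains for all $\varepsilon,\tau>0$. The following correspondence is analogous to \cite[Theorem 4.3.11]{ColK00} and \cite[Theorem 5.2]{Col24}.

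\begin{corollary}\label{Cor_control}
Let $\Phi$ be a linear control semiflow satisfying (H1)--(H5) such that $\phi(t,u)$ depends only on $u|_{[0,t]}$. Then the projection $\pi:\U\times\PP Y\to\PP Y$ induces a bijection from the chain recurrent components onto the maximal chain controllable sets.
\end{corollary}

\begin{proof}
Chains project to controlled chains, so $\pi\M$ is chain controllable for every component $\M$. It suffices to show that any two points $x,x'$ of a chain controllable set lie in a common set $\pi\M$, and that these sets are disjoint.

Take a controlled $(1/k,k)$-chain from $x$ via $x'$ to $x$. Concatenation and periodic extension of its controls give $u^k,v^k\in\U$ and $(1/k,k)$-chains of $\PP\Phi$ from $(u^k,x)$ to $(v^k,x')$ and back. Along a subsequence, $u^k\to u$ and $v^k\to v$. Given $\varepsilon,\tau>0$, start in $(u,x)$, jump after time $\tau$ to $\PP\Phi_\tau(u^k,x)$, follow the chain, and let it end in $(v,x')$. For large $k$ this is an $(\varepsilon,\tau)$-chain. By symmetry, $(u,x)$ and $(v,x')$ lie in one component.

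If two different components had a common point $\PP y$ in their projections, there would be $g\in G$ with $(u,y)\in\V_g^+$ and $(v,y)\in\V_g^-$ for some $u,v$. Let $w=u$ on $(-\infty,0)$ and $w=v$ on $[0,\infty)$. By uniform continuity of $g$, the differences $g(\theta_tw)-g(\theta_tv)$ and $g(\theta_{-t}w)-g(\theta_{-t}u)$ tend to $0$ for $t\to\infty$. Thus (\ref{decay}) implies $(w,y)\in\V_g^+\cap\V_g^-$, which contradicts $y\neq0$.
\end{proof}

\begin{remark}\rm
The chain control sets in \cite[Definition 5.1]{Col24} are also required to be weakly invariant. The set $\pi\M$ has this property if the operators $\phi(t,u)$ are surjective or if $\M\subset\PP\V_g^+$ for some $g\in G$, since then $\M$ consists of entire solutions.
\end{remark}

\begin{example}\rm
Blumenthal and Latushkin ask, after \cite[Example 1.6]{BluL19}, whether a semiflow of compact operators can have chain recurrent points but no asymptotically compact attractor. Consider on $\ell^2\times\ell^2$ the system
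\[
\dot x_k=-kx_k,\quad\dot z_k=(u(t)-k)z_k,\quad k\geq1,\qquad\Omega=[-1,0].
\]
It satisfies (H1)--(H5) and (S), and $\phi(t,u)$ is compact for $t>0$. For $g\in G$, the continuous function $\bar u\mapsto g(\bar u)$ avoids the eigenvalues $-k$ and $\bar u-k$. If it took values in $(-k-1,-k)$, then $g(\bar u)-\bar u+k$ would change sign on $[-1,0]$. Hence $g(0)>-1$ and $P_g\equiv0$. By Theorem \ref{Thm_Selgrade}, the whole projective bundle is chain transitive. So there is no nontrivial trapping region, and the answer is affirmative.
\end{example}

\section{Bilinear delay systems\label{S7}}

In this section Theorem \ref{Thm_Selgrade} is applied to system (\ref{delay}). We assume that one of the following conditions holds:

(N) $\det D_\nu\neq0$ (neutral case);

(R) $D_1=\cdots=D_\nu=0$, and $\det A_\nu(u)\neq0$ for all $u\in\Omega$ (retarded case).

If the control multiplies a delayed term, (H3) can fail in $M_2=\R^n\times L^2([-h,0],\R^n)$. For $\dot x(t)=u(t)x(t-h)$ this is seen from $u^k(t)=1+\frac12\sin kt$ and the initial functions $f_k(t-h)=\sin kt$. We therefore use the Hilbert space
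\[
Y:=H^{3/4}([-h,0],\R^n).
\]
The following facts on compact intervals are standard; cf. Lions and Magenes \cite[Chapter 1]{LioM72}. The embeddings $H^1\subset H^{3/4}\subset C$ are compact with dense image. Translations are strongly continuous in $H^{3/4}$. A continuous function which is of class $H^{3/4}$ on two adjacent intervals is of class $H^{3/4}$ on their union, with a corresponding norm estimate.

A solution with initial value $f$ is a continuous function $x$ with $x=f$ on $[-h,0]$ and
\begin{equation}
x(t)-\sum_{i=1}^\nu D_ix(t-h_i)=f(0)-\sum_{i=1}^\nu D_if(-h_i)+\int_0^t\sum_{i=0}^\nu A_i(u(s))x(s-h_i)\,ds \label{integral}
\end{equation}
for $t\geq0$. By the method of steps and Gronwall's lemma, a unique solution exists for every continuous $f$. On $[-h,S]$ it is bounded by $c_S\|f\|_\infty$, uniformly in $u$. Hence the right hand side of (\ref{integral}) is Lipschitz continuous. For $f\in Y$ it follows step by step that $\|x\|_{H^{3/4}[-h,S]}\leq c_S'\|f\|_Y$. Thus $\phi(t,u)f:=x(t+\cdot)|_{[-h,0]}$ defines a cocycle of bounded operators on $Y$.

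\begin{theorem}\label{Thm_delay}
Consider system (\ref{delay}) on $Y=H^{3/4}([-h,0],\R^n)$ and assume (N) or (R). Then its control semiflow satisfies (H1)--(H5) and (S). Hence all conclusions of Theorem \ref{Thm_Selgrade} and Corollary \ref{Cor_control} hold.
\end{theorem}

\begin{proof}
\textbf{Step 1:} Continuity. Let $u^k\to u$ and $\|f_k\|_Y\leq1$. Denote by $x^k$ and $\tilde x^k$ the solutions on $[-h,S]$ for $(f_k,u^k)$ and $(f_k,u)$, respectively. The differences $e^k=x^k-\tilde x^k$ vanish on $[-h,0]$, and the functions $e^k(t)-\sum_iD_ie^k(t-h_i)$ have a common Lipschitz constant. By the method of steps, so do the $e^k$. Every subsequence therefore has a further subsequence along which $e^k\to e$ in $H^{3/4}$ and $f_k\to f$ uniformly. Then $\tilde x^k$ converges uniformly to the solution $x$ for $(f,u)$. Since $x^k\to x+e$ uniformly and $u^k\to u$ weak$^*$, passage to the limit in (\ref{integral}) shows that $x+e$ is also a solution for $(f,u)$. Hence $e=0$. We conclude that
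\[
\sup_{0\leq t\leq S}\|\phi(t,u^k)-\phi(t,u)\|\to0.
\]
This gives (H3) and, by continuity of translations, (H4).

\textbf{Step 2:} Injectivity and dense range. By (H1) it suffices to consider $0<t\leq h-h_{\nu-1}$. For $s\in[0,t]$ and $i<\nu$, the point $s-h_i$ then lies in $[t-h,t]$.

Assume (N), and prescribe $x\in H^{3/4}$ on $[t-h,t]$. Integration of (\ref{delay}) over $[s,t]$ and multiplication by $D_\nu^{-1}$ give a linear Volterra equation of the second kind for $x(s-h)$, $s\in[0,t]$. It has a unique continuous solution. This solution takes the prescribed value at $s=t$, and it is the sum of a function in $H^{3/4}$ and a Lipschitz function. Thus $\phi(t,u)$ is bijective.

Assume (R). If $x=0$ on $[t-h,t]$, then $A_\nu(u(s))x(s-h)=0$ for almost all $s\in[0,t]$, and so $f=0$. Next let $\xi\in H^1([t-h,t],\R^n)$. Define $f^*\in L^2([-h,0],\R^n)$ by $f^*=\xi$ on $[t-h,0]$ and
\[
f^*(s-h)=A_\nu(u(s))^{-1}\Big[\dot\xi(s)-\sum_{i<\nu}A_i(u(s))\xi(s-h_i)\Big],\quad s\in[0,t).
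\]
Choose $f_k\in H^1$ with $f_k=\xi$ on $[t-h,0]$ and $f_k\to f^*$ in $L^2$. By Gronwall's lemma, the corresponding solutions converge to $\xi$ in $H^1([t-h,t],\R^n)$. Since $H^1$ is dense in $H^{3/4}$, hypothesis (H5) follows.

\textbf{Step 3:} For a constant control, the generator acts by $f\mapsto f'$ on a subspace of $\{f\in Y\mid f'\in Y\}$. Its domain is therefore compactly embedded in $Y$. So the spectrum is discrete, and (S) holds.
\end{proof}

\begin{remark}\rm
Theorem \ref{Thm_Selgrade} also applies to the lifted semiflow $\Phi^1$ on $\U\times M_2\times\R$ of \cite[Theorem 6.1]{Col24}, for which (H1)--(H4) are verified there. Its operators are triangular, with diagonal entries $T(t)$ and $1$, where $T(\cdot)$ is the semigroup of the uncontrolled equation. If the coefficient at the largest delay is invertible, the generalized eigenvectors are complete (Manitius \cite{Mani80}), and (H5) follows. For constant controls the generators have discrete spectrum, which gives (S).
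\end{remark}

The next example has a Selgrade decomposition which is invisible to asymptotically compact attractors.

\begin{example}\rm
Let $\Lambda=\mathrm{diag}(1,-1)$, let $B_0,B_1\in\R^{2\times2}$ be arbitrary, and consider
\[
\frac d{dt}\big[x(t)-e^\Lambda x(t-1)\big]=\Lambda\big[x(t)-e^\Lambda x(t-1)\big]+u(t)\big[B_0x(t)+B_1x(t-1)\big]
\]
with $\Omega=[-\rho,\rho]$. For $u=0$ and $\xi(t)=e^{-\Lambda t}x(t)$, the difference $\xi(t)-\xi(t-1)$ is constant. Hence $T_0(1)$ acts on the two scalar components as $e^{\pm1}$ times a unipotent operator. Thus $\Sigma=\{-1,1\}$, and $T_0(\cdot)$ has exactly one exponentially separated splitting. By Lemma \ref{Lem_step} and (H3), the function $g=0$ is separating for the control semiflow if $\rho$ is small. By Proposition \ref{Prop_split}(iii) it gives the only splitting. Therefore $\V=\V_1\oplus\V_2$ with two infinite dimensional subbundles, and $\PP\V_1,\PP\V_2$ are the chain recurrent components.
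\end{example}

For retarded systems, the control can destroy all but finitely many splittings.

\begin{theorem}\label{Thm_finite}
Assume (R), and let $\rho_1(u)\geq\cdots\geq\rho_n(u)$ be the moduli of the eigenvalues of $A_\nu(u)$. Suppose that some quotient $\rho_l/\rho_1$ is not constant on $\Omega$. Then there is a finite decomposition
\[
\U\times Y=\V_1\oplus\cdots\oplus\V_N
\]
such that $\PP\V_1,\ldots,\PP\V_N$ are the chain recurrent components. The subbundles $\V_1,\ldots,\V_{N-1}$ have finite dimension, and $\V_N$ has finite codimension.
\end{theorem}

\begin{proof}
Only constant controls $u\in\Omega$ are used. The operator $T_u(h)$ is compact, since it maps $Y$ boundedly into $H^1$. For $g\in G$, the projection $P_g(u)$ is its spectral projection for $\{|z|>e^{hg(u)}\}$, and so it has finite rank. By continuity, $P_g$ has constant finite rank on $\U$. In view of Theorem \ref{Thm_Selgrade}(iii), it remains to show that $\mathcal I$ is finite.

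Suppose that $g_j\in G$, $j\in\mathbb N$, define pairwise different splittings. By Proposition \ref{Prop_split}(iii), the spectral projections $P_{g_j}(u)$ are pairwise different. Hence $g_j(u)\to-\infty$ for every $u\in\Omega$. Let
\[
\Delta_u(z):=zI-\sum_{i=0}^\nu A_i(u)e^{-zh_i}.
\]
The function $\det\Delta_u$ has no zero on the line $\operatorname{Re}z=g_j(u)$, since such a zero would give a nonzero vector in $\V_{g_j}^+(u)\cap\V_{g_j}^-(u)$. For $k\in\mathbb N$ define $z_k$ by $hz_k=2\pi\imath k-\log(2\pi\imath k/h)$, with the principal logarithm. For $z=z_k+\zeta/h$ one has $ze^{zh}\to e^\zeta$ and $\operatorname{Re}z\to-\infty$ as $k\to\infty$. Therefore
\begin{equation}
e^{zh}\Delta_u(z)\to e^\zeta I-A_\nu(u), \label{limit}
\end{equation}
locally uniformly in $\zeta$ and uniformly in $u\in\Omega$.

Consider a closed segment $[u^0,u^1]\subset\Omega$ on which the number of distinct eigenvalues of $A_\nu(u)$ is constant. Let $\mu(u)=e^{\zeta(u)}$ be one of these eigenvalues, with $\zeta(\cdot)$ continuous. We claim that
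\begin{equation}
\lim_{j\to\infty}h\big(g_j(u^1)-g_j(u^0)\big)=\log|\mu(u^1)|-\log|\mu(u^0)|. \label{claim}
\end{equation}
Take $\eta>0$ so small that, for all $u$ in the segment, $\zeta(u)$ is the only zero of $\det(e^\zeta I-A_\nu(u))$ with $|\zeta-\zeta(u)|\leq\eta$. By (\ref{limit}) and Rouch\'e's theorem, for all large $k$ and all these $u$, the disc
\[
Q_k(u):=\{z\mid|h(z-z_k)-\zeta(u)|\leq\eta\}
\]
contains a zero of $\det\Delta_u$ and has none on its boundary. The zeros depend continuously on $u$ and cannot cross the line $\operatorname{Re}z=g_j(u)$. Hence the number of zeros in $Q_k(u)$ on either side of this line is constant along the segment.

The numbers $h\operatorname{Re}z_k=-\log(2\pi k/h)$ tend to $-\infty$ with increments tending to $0$. So there are $k_j\to\infty$ with
\[
hg_j(u^0)-h\operatorname{Re}z_{k_j}\to\log|\mu(u^0)|-2\eta.
\]
For large $j$, the disc $Q_{k_j}(u^0)$ lies to the right of the line for $u^0$. Thus $Q_{k_j}(u^1)$ contains a point to the right of the line for $u^1$, which means that
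\[
hg_j(u^1)<h\operatorname{Re}z_{k_j}+\log|\mu(u^1)|+\eta.
\]
So the upper limit on the left of (\ref{claim}) exceeds the right hand side by at most $3\eta$. Replacing $-2\eta$ by $2\eta$ gives the analogous lower bound. Since $\eta$ is arbitrarily small, (\ref{claim}) follows.

The left hand side of (\ref{claim}) does not depend on the chosen eigenvalue. Hence the quotients $\rho_l/\rho_1$ agree at $u^0$ and $u^1$. On any segment in $\Omega$, the number of distinct eigenvalues of the affine family $A_\nu(u)$ is constant outside a finite set; cf. Kato \cite[Section II.1.1]{Kato}. By continuity and convexity, the quotients are constant on $\Omega$. This contradicts the assumption.
\end{proof}

For instance, the theorem applies to $A_\nu(u)=\mathrm{diag}(1,1+u)$ and $\Omega=[-\rho,\rho]$ for every $\rho\in(0,1)$, whatever the other coefficients $A_i$ are.

\section{Counterexamples\label{S8}}

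This section shows that linearity needs (H5), and that neither the splittings nor the linear order follow from (H1)--(H5) alone.

\begin{proposition}
There is a semiflow with Hilbert space fiber which satisfies (H1)--(H4) and has a chain recurrent component with a fiber that is not a projective subspace.
\end{proposition}

\begin{proof}
Let $H=L^2((0,\infty),\R)$. For $a\in[0,1]$ define a semigroup $T_a(t)$ on $H$ by multiplying Laplace transforms by
\[
m_{a,t}(z)=\exp\Big(-t\sqrt z-\frac{tz}{1+az}\Big),\quad\operatorname{Re}z\geq0.
\]
These operators are injective. Since $|m_{a,t}(z)|\leq e^{-t\operatorname{Re}\sqrt z}$, they are norm continuous in $a$ and jointly strongly continuous. For $a>0$, the multiplier is the product of the outer function $e^{-t\sqrt z}$ and an invertible element of $H^\infty$, so $T_a(t)$ has dense range. Moreover, $\sigma_{ap}(T_a(1))$ is the closure of $m_{a,1}(\imath\R)$, which is connected. By Theorem \ref{Thm_semigroup}, $\PP H$ is chain transitive for $T_a(\cdot)$ if $a>0$. On the other hand, the factor $e^{-tz}$ shows that all functions in the range of $T_0(t)$ vanish on $(0,t)$.

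Let $B=[-1,1]$ with the identity flow, $Y=H\times H$, and
\[
\phi(t,b)=T_{\max(b,0)}(t)\times T_{\max(-b,0)}(t).
\]
The points $(0,\PP(v,0))$, $v\neq0$, form a chain transitive set: jump to a small $b>0$, follow a chain there, and return to $b=0$ with the last jump. The same holds for the points $(0,\PP(0,w))$, using $b<0$. Over $b=0$ the two sets are joined in both directions by chains through the points
\[
\PP\big(\cos(s_j)\,T_0(j\tau)v,\ \sin(s_j)\,T_0(j\tau)v\big),
\]
where $s_j$ passes in small steps between $0$ and $\pi/2$. Hence both sets lie in one component.

For all $b$ and $t\geq\tau$, one of the two entries of $\phi(t,b)y$ vanishes on $(0,\tau)$. If $v,w\neq0$, it follows for large $\tau$ and small $\varepsilon$ that no $(\varepsilon,\tau)$-chain ends in $(0,\PP(v,w))$. Thus the fiber of the component over $b=0$ is $\PP(H\times\{0\})\cup\PP(\{0\}\times H)$.
\end{proof}

\begin{example}\rm
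Condition (S) cannot be omitted, even if $\Omega$ is a point. Let $T(t)f=f(\cdot-t)$ on $Y=L^2(\R,e^{2|x|}dx)$. This is a group with $\|T(t)f\|^2=\int e^{2|x+t|}|f(x)|^2dx$. For $0\leq s\leq t$,
\[
e^{2|x+s|}\leq e^{-2s}e^{2|x|}+e^{-2(t-s)}e^{2|x+t|},
\]
and so $0\in G$. Every nonzero solution is unbounded in both time directions. Thus $V_0^+=V_0^-=\{0\}$, and the chain recurrent set in $\PP Y$ is void.
\end{example}

\begin{proposition}
Every finite partially ordered set is order isomorphic to a set of chain recurrent components of $\PP\Phi$, for some linear flow $\Phi$ of invertible operators on $\ell^2(\mathbb Z)$ satisfying (H1)--(H5) over a compact chain transitive base flow.
\end{proposition}

\begin{proof}
Let $\preceq$ be a partial order on $\{1,\ldots,N\}$. Let $B$ be the graph with these vertices and one edge $[0,1]$ from $i$ to $j$ for every ordered pair $i\neq j$. The flow $\dot s=s(1-s)$ on the edges is chain transitive.

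On $\ell^2(\mathbb Z)$ let $\Lambda e_k=\operatorname{sgn}(k)e_k$ and $Re_k=e_{k+1}$. Then $R=e^J$ for a bounded real skew-adjoint operator $J$, which corresponds under the Fourier transform to multiplication by $\imath\vartheta$, $\vartheta\in(-\pi,\pi)$. Define $A(b)=\Lambda$ at the vertices and on the edges with $i\preceq j$. On the remaining edges put
\[
A(s)=s(1-s)J+e^{sJ}\big[(1-s)\Lambda+sR^{-1}\Lambda R\big]e^{-sJ}.
\]
Since $A(0)=A(1)=\Lambda$, the map $A$ is norm continuous on $B$. So $\dot y=A(\theta_tb)y$ generates a flow satisfying (H1)--(H5). Put $z=y$ on edges of the first kind and $z=e^{-sJ}y$ on edges of the second kind. Then $\|z\|=\|y\|$ and $\dot z_k=\lambda_k(s)z_k$, where $\lambda_k$ is affine with $\lambda_k(0)=\operatorname{sgn}(k)$. The value $\lambda_k(1)$ is $\operatorname{sgn}(k)$ for the first kind and $\operatorname{sgn}(k+1)$ for the second kind.

Fix $i_0$. Let $g=-\frac12$ at the vertices $j\succeq i_0$ and $g=\frac12$ at the other vertices, and interpolate affinely. On every edge, $|\lambda_k-g|\geq\frac12$ at both endpoints. Moreover, if $\lambda_k-g$ is positive at $s=0$, then it is positive at $s=1$. For edges of the first kind this follows from transitivity of $\preceq$. For edges of the second kind, positivity at $s=0$ forces $k\geq0$, and then $\lambda_k(1)=1$. Only finitely many functions $\lambda_k-g$ occur. Hence, along any orbit, $\lambda_k-g$ is first at most $-\frac14$ and then at least $\frac14$, apart from a transition of uniformly bounded duration; one of the two phases may be absent. So every rescaled coordinate satisfies (\ref{QH}) with common constants. Summing the squares, we obtain $g\in G$.

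The points $p^j=(j,\PP e_0)$ are equilibria of $\PP\Phi$. They lie in $\PP\V_g^+$ if $j\succeq i_0$ and in $\PP\V_g^-$ otherwise. By Theorem \ref{Thm_chain}, $p^{i_0}\rightsquigarrow p^j$ implies $i_0\preceq j$. Conversely, if $i_0\preceq j$ and $i_0\neq j$, the constant solution $e_0$ over the edge from $i_0$ to $j$ connects $p^{i_0}$ to $p^j$. Hence the components containing $p^1,\ldots,p^N$ are ordered exactly by $\preceq$.
\end{proof}

\end{document}
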